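# Sharp smoothed analysis of the relaxed gradient based iterative algorithm for nearly square coupled conjugate and transpose Sylvester matrix equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how ill-conditioned a coupled Sylvester system can remain after its coefficient matrices, of norm at most one, receive independent complex Gaussian perturbations of size $\sigma\le1/2$. The system is connected, and every equation and every unknown carries the same fixed number $k\ge3$ of terms. All matrix dimensions are close to a large $n$, and there are no more scalar unknowns than scalar equations. With high probability, the condition number and the iteration count of the relaxed gradient based iterative (RGI) algorithm are at most $n^{C\log(1/\sigma)}$. For the full conjugate and transpose system and small $\sigma$, we prove a matching worst-case lower bound $n^{c\log(1/\sigma)}$. It holds for all relaxation factors and step sizes, fixed or varying, as long as each step is stable. For exactly square coefficients the bounds match when $\sigma\ge n^{-1/\log\log n}$, and otherwise their exponents differ by a factor $O(\log\log n)$. Thus the smoothed complexity is quasi-polynomial in $n/\sigma$ and, unlike that of unstructured systems, not polynomial.

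**KEYWORDS** Coupled conjugate and transpose matrix equations; relaxed gradient based iterative algorithm; smoothed analysis; smallest singular value; distance to singularity

## 1. Introduction

Linear matrix equations are a basic tool of control and system theory. Nonsingular square systems with two terms per equation have direct solvers of cubic cost [1]. With more terms one usually iterates, and the cost then depends on conditioning.

This paper concerns the coupled equations

$$\sum_{j=1}^{q}\big(A_{ij}Y_jB_{ij}+C_{ij}\overline{Y_j}D_{ij}+E_{ij}Y_j^TF_{ij}+G_{ij}Y_j^HH_{ij}\big)=M_i,\quad i=1,\dots,q,\tag{1}$$

where $Y_j\in\mathbb C^{r_j\times s_j}$ are unknown and $M_i\in\mathbb C^{m_i\times n_i}$. It also covers the multiterm Sylvester equation

$$A_1YB_1+\dots+A_kYB_k=M,\qquad k\ge3.\tag{2}$$

Ding and Chen developed gradient based iterations for matrix equations [2]. Relaxation factors were added by Niu et al. [3], by Huang and Ma for coupled conjugate equations [4], and by Wang et al. for (1) with $q=1$ [5]. Long et al. [6] constructed the RGI algorithm for general systems of the form (1) and expressed its rate through a condition number. They left open how to choose the relaxation factors, and proposed varying the step size. Their examples have $3\times3$ unknowns, yet four correct digits take more than 20,000 iterations. Two questions arise. How large is the condition number, apart from exceptional data? Can better parameters change the order of the iteration count?

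Smoothed analysis [7] makes the first question precise: the data are arbitrary but slightly perturbed at random. For an unstructured matrix the condition number is then polynomial in the dimension and in $1/\sigma$ [8]; see [9] for low-rank noise. These results do not apply to (1), whose matrix has about $n^4$ entries but only $O(n^2)$ random parameters. General estimates of the distance to ill-posed data [10] do not suffice either. Even for $AY-YB$, that distance differs from the smallest singular value [11].

The closest results concern polynomials in Gaussian matrices. Cook et al. [12], Han [13,14] and Collins et al. [15] bound the smallest singular value of sums of Kronecker products in which one factor has fixed size. The bound in [15, Theorem 4.1] allows bounded means and is polynomial in the noise level. In (1) and (2) both factors grow, and we show that this changes the answer.

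The contributions are as follows. The precise hypotheses are in Definitions 2.1 and 2.2.

- For connected regular systems with at least three terms per equation and nearly equal dimensions, the smoothed condition number and iteration count are at most $n^{C\log(1/\sigma)}$ (Theorem 4.1 and Corollary 4.1).
- This order is attained by nearly square instances of (1) and (2) for all small $\sigma$, and by square instances of (1) for small $\sigma\ge n^{-1/\log\log n}$. No sequence of stable relaxation steps avoids it (Theorems 5.1 and 5.2 and Corollary 5.1).
- For such systems without conjugation and with as many scalar unknowns as equations, distance $\delta\le1/2$ from singularity bounds the norm of the inverse by $\delta^{-C\log n}$ (Corollary 4.2). The exponent has the optimal order (Remark 5.1).

Several ideas are borrowed. Excluding degenerate approximate null vectors by nets follows Rudelson and Vershynin [16]. Lemma 4.1 is a quantitative form of dimension expansion [17]. The exponent in Lemma 2.2 is known from reduced rank regression [18]. Turning a gradient bound into a small-ball estimate by a degree argument also occurs in [14]. The rank bound in Lemma 5.1 is the min-cut bound for sums of Kronecker products; see [19].

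Section 2 collects notation and lemmas. Section 3 relates the RGI algorithm to the smallest singular value. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2. Preliminaries

We use the following notation.

- $\|\cdot\|_2$ is the spectral norm, and $|Y|=\max_j\|Y_j\|_2$ for a tuple $Y=(Y_1,\dots,Y_q)$.
- $\langle Y,Z\rangle=\operatorname{Re}\sum_j\operatorname{tr}(Y_j^HZ_j)$. The associated norm and operator norm are written $\|\cdot\|$.
- $s_{\min}(\mathcal T)=\min_{\|Y\|=1}\|\mathcal TY\|$ and $\operatorname{cond}(\mathcal T)=\|\mathcal T\|/s_{\min}(\mathcal T)$.
- $N(X,t)$ is the number of singular values of a matrix $X$ that exceed $t$. For a tuple, $N(Y,t)=\sum_jN(Y_j,t)$.
- *Truncating* $Y$ at $t$ replaces all singular values $\le t$ of its components by zero.
- $f(x)=2x-x^2$ for $0\le x\le1$, and $f(x)=1$ for $x\ge1$.

**Definition 2.1:** A *pattern* is a finite set of terms $e$. Each term has an equation index $i(e)\le q$, an unknown index $j(e)\le q$, and an operation $\star_e$, which is the identity, conjugation, transposition or conjugate transposition. The associated real-linear operator is

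$$(\mathcal TY)_i=\sum_{i(e)=i}A_eY_{j(e)}^{\star_e}B_e .$$

The terms are the edges of a bipartite multigraph on the equations and unknowns. The pattern is *admissible* if this graph is connected and $k$-regular with $k\ge3$.

Equation (1) is admissible with $k=4q$. So are (2) and the patterns of both examples in [6]. The adjoint

$$(\mathcal T^*V)_j=\sum_{j(e)=j}(A_e^HV_{i(e)}B_e^H)^{\star_e}$$

has the same form, with the reversed graph.

Throughout, positive constants $c,C,\sigma_0$ depend only on $q$ and $k$ and may change from line to line. The integer $n$ exceeds a threshold that depends only on $q$ and $k$. A constant $\eta=\eta(q,k)\in(0,0.1]$ is fixed in (7) below.

**Definition 2.2:** The sizes are *admissible* if all $r_j,s_j,m_i,n_i$ lie in $[n,(1+\eta)n]$ and $\sum_jr_js_j\le\sum_im_in_i$. For $0<\sigma\le1/2$, the operator $\mathcal T$ is a *$\sigma$-perturbation* of $\mathcal T_0$ if

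$$A_e=A_e^0+\sigma\Xi_e,\qquad B_e=B_e^0+\sigma\Xi_e' .$$

Here the coefficients $A_e^0,B_e^0$ of $\mathcal T_0$ have spectral norm at most 1. All entries of the $\Xi_e,\Xi_e'$ are independent centred circular complex Gaussians of variance $1/n$.

Let $\Omega$ be the event that all $\Xi_e,\Xi_e'$ have spectral norm at most 6. The Gaussian norm bound [20, Corollary 5.35], applied to real and imaginary parts, gives $\mathbb P(\Omega)\ge1-C\mathrm e^{-2n}$. On $\Omega$ all coefficients have norm at most 4, so

$$\|\mathcal T\|\le16k,\qquad|\mathcal TY|\le16k|Y|.\tag{3}$$

**Lemma 2.1:** *Let $0<\varepsilon\le1$. Nets are taken inside the set that they approximate.*

*(a) If $X$ has $h$ columns, then $N(XZ,tt')\ge N(X,t)+N(Z,t')-h$.*

*(b) A subset of the unit ball of a real normed space of dimension $d$ has an $\varepsilon$-net of at most $(3/\varepsilon)^d$ points.*

*(c) Let $\rho\le r,s\le2n$. A set of complex $r\times s$ matrices of rank at most $\rho$ and spectral norm at most 4 has an $\varepsilon$-net, in that norm, of at most $4^n(Cn^2/\varepsilon)^{2\rho(r+s-\rho)}$ points.*

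*(d) If $z\in\mathbb C^d$ has independent complex Gaussian entries of variance $v$ and arbitrary means, then $\mathbb P(\|z\|^2\le y)\le(\mathrm ey/(dv))^d$.*

**Proof:** (a) The matrix $Z$ stretches a subspace of dimension $N(Z,t')$ by more than $t'$. Intersect its image with a subspace of dimension $N(X,t)$ that $X$ stretches by more than $t$.

(b) This is the usual volume bound.

(c) Choose a basis of rows of maximal volume, and add rows until $\rho$ are chosen. Every other row is a combination of these with coefficients of modulus at most 1. There are at most $4^n$ choices of rows and $\rho s+(r-\rho)\rho$ complex parameters. Round the parameters to precision $c\varepsilon/n^2$, and keep one matrix of the set from each nonempty cell.

(d) The density is at most $(\pi v)^{-d}$, and the ball has volume $(\pi y)^d/d!$. ■

**Lemma 2.2:** *Let $h\le2n$. Let $A,B\in\mathbb C^{n\times h}$ have jointly independent complex Gaussian entries of variance $v$ and arbitrary means. Let $X$ be fixed, and let $\Sigma$ be diagonal with entries at least $t>0$. Then, for $0<u\le1$,*

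$$\mathbb P\big(\|A\Sigma B^H+X\|\le vtu\big)\le\mathrm e\,(3n)^{3n^2}u^{2n^2f(h/(2n))-2n}.$$

**Proof:** The probability is at most $\mathrm e\,\mathbb E\exp(-\|A\Sigma B^H+X\|^2/(vtu)^2)$. For a centred complex Gaussian vector $z$ with covariance $vI$, completing the square gives

$$\mathbb E\exp(-\|Lz+b\|^2)\le\mathbb E\exp(-\|Lz\|^2)=\det(I+vL^HL)^{-1}.$$

Use this first to remove $X$ and the mean of $A$, and then to remove the mean of $B$. Integrating over $A$ and using $\Sigma\ge tI$, we obtain the bound

$$\mathrm e\,\mathbb E\prod_{l=1}^{m}(1+\lambda_l/u^2)^{-n},\qquad m=\min(n,h).$$

Here $\lambda_1\le\dots\le\lambda_m$ are the squared singular values of a standard complex Gaussian $n\times h$ matrix. With $a=|n-h|$, their density is [21]

$$\prod_l\frac{\lambda_l^a\mathrm e^{-\lambda_l}}{(l-1)!\,(a+l-1)!}\prod_{l<l'}(\lambda_{l'}-\lambda_l)^2\le\prod_l\lambda_l^{a+2l-2}\mathrm e^{-\lambda_l}.$$

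Put $w_l=\min(n,a+2l-2)$. Since $(1+\lambda/u^2)^{-n}\le(u^2/\lambda)^{w_l}$, the $l$th integral is at most $(3n)!\,u^{2w_l}$.

Finally, $\sum_l\min(n,a+2l-1)$ equals $nh-\lfloor h^2/4\rfloor$ if $h\le n$, and $n^2-\lfloor(2n-h)^2/4\rfloor$ if $h\ge n$. Both values are at least $n^2f(h/(2n))$. Hence $\sum_lw_l\ge n^2f(h/(2n))-n$. ■

## 3. The relaxed gradient-based iterative algorithm

The four sequences of the RGI algorithm combine into a single update [6, Equation (52)]. We use this form and allow the parameters to vary. We work with $\mathcal T$ itself rather than with the larger real representation in [6].

**Algorithm 1** The RGI algorithm with variable parameters

*Step 1:* Given a consistent system $\mathcal TY=M$, choose $Y(0)$ and set $l=0$.

*Step 2:* Choose $\mu>0$ and $\omega_1,\dots,\omega_q\in(0,1)$. Let $D_l$ multiply the $j$th component by $\mu\omega_j(1-\omega_j)/4$.

*Step 3:* Compute $Y(l+1)=Y(l)+D_l\mathcal T^*(M-\mathcal TY(l))$.

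*Step 4:* Increase $l$ by one and repeat from Step 2.

A step is *stable* if $\|\mathcal TD_l^{1/2}\|^2\le2$, that is, if it increases no residual. Every fixed choice of parameters that converges from all starting points is stable. Let $\operatorname{IT}(\mathcal T)$ be the least $l$ such that every initial error can be halved in norm by some sequence of at most $l$ stable steps. The sequence may depend on the initial error.

**Lemma 3.1:** *(a) If $\|\mathcal T\|\le16k$, then with $\omega_j=1/2$ and $\mu=1/(16k^2)$ every step is stable and multiplies the error norm by at most $1-s_{\min}(\mathcal T)^2/(16k)^2$.*

*(b) If the restriction of $\mathcal T$ to each unknown has norm at least $1/2$, then $\operatorname{IT}(\mathcal T)\ge1/(8s_{\min}(\mathcal T))$.*

**Proof:** The error satisfies $Z(l+1)=(I-D_l\mathcal T^*\mathcal T)Z(l)$, which gives (a).

In (b), stability forces $\|D_l\|\le8$, and hence $\|D_l\mathcal T^*\|\le4$. Take a unit $Z(0)$ with $\|\mathcal TZ(0)\|=s_{\min}(\mathcal T)$. Since $\mathcal TZ(l+1)=(I-\mathcal TD_l\mathcal T^*)\mathcal TZ(l)$, the residual norm never increases. Each step therefore moves the error by at most $4s_{\min}(\mathcal T)$. ■

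## 4. Smoothed convergence analysis of the RGI algorithm

In this section the pattern and the sizes are admissible.

**Theorem 4.1:** *Every $\sigma$-perturbation $\mathcal T$ is injective almost surely. For $0<\varepsilon\le1$,*

$$\mathbb P\big(s_{\min}(\mathcal T)\le\varepsilon\,\sigma^{C\log n}\big)\le\varepsilon+\mathrm e^{-n}.\tag{4}$$

We first show that approximate null vectors of $\mathcal T$ and $\mathcal T^*$ have nearly full numerical rank. This forces $s_{\min}$ to have a large gradient wherever it is very small. The first lemma handles small ranks.

**Lemma 4.1:** *Let $c_0=1/(60k)$ and $\theta=\sigma^{C_1}$, where $C_1$ is a large constant. With probability at least $1-C\mathrm e^{-2n}$, the following holds for all $t>0$ and all $Y$. If $R=\sum_j\operatorname{rank}Y_j$ satisfies $1\le R\le\min\{c_0n,\frac65N(Y,t)\}$, then $|\mathcal TY|>\theta^2t$.*

**Proof:** Take compact singular value decompositions $Y_j=P_j\Sigma_jQ_j^H$. For $j=j(e)$ we have $Y_j^{\star_e}=P_e\Sigma_jQ_e^H$, where $(P_e,Q_e)$ is one of $(P_j,Q_j)$, $(\overline{P_j},\overline{Q_j})$, $(\overline{Q_j},\overline{P_j})$, $(Q_j,P_j)$. Thus

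$$(\mathcal TY)_i=\mathbf A_i\boldsymbol\Sigma_i\mathbf B_i^H,\qquad\mathbf A_i=[A_eP_e]_{i(e)=i},\quad\mathbf B_i=[B_e^HQ_e]_{i(e)=i},\tag{5}$$

where $\boldsymbol\Sigma_i=\operatorname{diag}(\Sigma_{j(e)})_{i(e)=i}$ has order $h_i\le kR\le n$. We claim that, simultaneously for all $Y$ with $1\le R\le c_0n$,

$$\sum_i\big(2h_i-N(\mathbf A_i,\theta)-N(\mathbf B_i,\theta)\big)<\tfrac52R.\tag{6}$$

Suppose that $\Omega$ holds and (6) fails. Then there are matrices $W_i,W_i'$, each with orthonormal columns and with $d=\lceil5R/2\rceil\le3R$ columns in total, such that $\|\mathbf A_iW_i\|_2\le\theta$ and $\|\mathbf B_iW_i'\|_2\le\theta$.

Fix the ranks and the numbers of columns. There are at most $(3R+1)^{3q}$ choices. The matrices $P_j,Q_j,W_i,W_i'$ have at most $4.4nR+6kR^2\le4.5nR$ real coordinates. By Lemma 2.1(b), they can all be approximated within $\theta$ in spectral norm from a net of $(3/\theta)^{4.5nR}$ points. At the approximating point, all the products have norm at most $9k\theta$.

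For a fixed net point, the entries of all $\mathbf A_iW_i$ and $\mathbf B_iW_i'$ are independent Gaussians of variance $\sigma^2/n$. Keep $n$ rows of each product. This leaves $nd$ entries, whose squared moduli sum to at most $d(9k\theta)^2$. By Lemma 2.1(d), the probability of this is at most $(15k\theta/\sigma)^{5nR}$. For large $C_1$, the probability that $\Omega$ holds and (6) fails is therefore at most

$$\sum_{R\ge1}(3R+1)^{3q}\big(C\theta^{1/2}\sigma^{-5}\big)^{nR}\le\mathrm e^{-2n}.$$

Now apply Lemma 2.1(a) twice to (5) and sum over $i$. By (6),

$$N(\mathcal TY,\theta^2t)>kN(Y,t)-\tfrac52R\ge0,$$

because $k\ge3$ and $R\le\frac65N(Y,t)$. ■

For ranks proportional to $n$ we need a finer count. For $x\in[0,1]^q$ put

$$h_i(x)=\sum_{i(e)=i}x_{j(e)},\qquad\Phi(x)=\sum_if(h_i(x)/2)-\sum_jf(x_j),$$

and let $\mathcal K=\{x\in[0,1]^q:\max_jx_j\ge c_0/q,\ \min_jx_j\le0.9\}$.

Concavity of $f$ and regularity of the graph give $\sum_if(h_i(x)/k)\ge\sum_jf(x_j)$. Moreover, $f(h_i(x)/2)>f(h_i(x)/k)$ whenever $0<h_i(x)<k$. If every $h_i(x)$ is $0$ or $k$, connectedness forces $x=(0,\dots,0)$ or $x=(1,\dots,1)$. Hence $\Phi>0$ on the compact set $\mathcal K$.

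There are finitely many patterns for given $q$ and $k$, so $\Phi\ge2\gamma$ on $\mathcal K$ for some $\gamma=\gamma(q,k)>0$. We fix

$$\eta=\min\{0.1,\ \gamma/(7q)\}.\tag{7}$$

Write $x_j(Y,t)=\min\{1,N(Y_j,t)/n\}$.

**Lemma 4.2:** *There is a constant $K\ge3$ with the following property. For each fixed $0<t\le\sigma^2/n$, with probability at least $1-C\mathrm e^{-2n}$, every $Y$ with $|Y|\le1$, $|\mathcal TY|\le t^K$ and $x(Y,t)\in\mathcal K$ satisfies*

$$N(Y,t^K)>N(Y,t)+\eta n.$$

**Proof:** Put $\varepsilon=t^K$. The constants $C$ in this proof do not depend on $K$. Suppose that $\Omega$ holds and $Y$ is a counterexample, and let $x=x(Y,t)$.

Truncating $Y$ at $\varepsilon$ gives components of ranks $\rho_j\le(x_j+2\eta)n$. Since $f$ is nondecreasing and 2-Lipschitz,

$$\rho_j(r_j+s_j-\rho_j)\le n^2\big(f(x_j)+7\eta\big).$$

Fix all $x_j$ and $\rho_j$, in one of at most $(2n)^{2q}$ ways. Consider the tuples $Z$ with $|Z|\le1$, $\operatorname{rank}Z_j\le\rho_j$ and $N(Z_j,t)\ge nx_j$. By Lemma 2.1(c) and (7), they have an $\varepsilon$-net of size at most

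$$t^{-Cn^2}\varepsilon^{-2n^2(\sum_jf(x_j)+\gamma)}.\tag{8}$$

By (3), some net point $Z$ satisfies $|\mathcal TZ|\le(1+32k)\varepsilon$. The leading $n\times n$ block of each $(\mathcal TZ)_i$ then has Frobenius norm at most $\varepsilon/t$.

For a fixed $Z$, use the factorization (5). At least $nh_i(x)$ diagonal entries of $\boldsymbol\Sigma_i$ exceed $t$. Select $\min\{nh_i(x),2n\}$ of them, and condition on the other columns of $\mathbf A_i$ and $\mathbf B_i$. Apply Lemma 2.2 with $v=\sigma^2/n\ge t$ and $u=\varepsilon/t^3$. Different equations have independent coefficients, so the probability for this $Z$ is at most

$$t^{-Cn^2}\varepsilon^{2n^2\sum_if(h_i(x)/2)-2qn}.\tag{9}$$

By (8), (9) and $\Phi(x)\ge2\gamma$, the union bound gives $t^{-Cn^2}\varepsilon^{2\gamma n^2-2qn}\le t^{(\gamma K-C)n^2}$. This is at most $\mathrm e^{-2n}$ for large $K$. ■

**Lemma 4.3:** *Fix a term $e$, and let $\tau=\sigma^{C_2\log n}$ with $C_2$ a large constant. There is an event $\mathcal E$ of probability at least $1-\mathrm e^{-n}$ on which all unit tuples $U,V$ with $\|\mathcal TU\|\le\tau$ and $\|\mathcal T^*V\|\le\tau$ satisfy*

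$$\big\|U_{j(e)}^{\star_e}B_eV_{i(e)}^H\big\|>\tau^3.\tag{10}$$

**Proof:** We intersect $\Omega$ with a bounded number of events, each of probability at least $1-C\mathrm e^{-2n}$. We choose $C_2$ so that $\tau$ lies below all thresholds used.

Put $t_0=(2qn)^{-1/2}$ and $t_{l+1}=\theta^2t_l/(32k)$. Since $\|U\|=1$, we have $N(U,t_0)\ge1$. By (3), the truncation $U'$ of $U$ at $t_{l+1}$ satisfies $|\mathcal TU'|\le\tau+16kt_{l+1}\le\theta^2t_l$. Its total rank is $N(U,t_{l+1})$. Lemma 4.1 therefore gives

$$N(U,t_{l+1})>\min\{c_0n,\tfrac65N(U,t_l)\}.$$

After $\lceil\log_{6/5}n\rceil$ steps we reach a deterministic threshold $t$ with $\sigma^{C\log n}\le t\le\sigma^2/n$ and $N(U,t)\ge c_0n$.

Next apply Lemma 4.2 at $t,t^K,t^{K^2},\dots$. As long as some component has at most $0.9n$ singular values above the threshold, the total count grows by more than $\eta n$. This cannot happen $\lceil2q/\eta\rceil$ times. All these thresholds are at least $\sigma^{C\log n}$. Hence $N(U_j,\tau)>0.9n$ for every $j$.

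Lemmas 4.1 and 4.2 did not use the inequality $\sum r_js_j\le\sum m_in_i$, so they also apply to $\mathcal T^*$. Thus $N(V_i,\tau)>0.9n$ for every $i$.

If $N(B_e,\tau)\le n/2$, the leading $n\times n$ block of $B_e$ is within $\tau$ of a matrix of rank at most $n/2$ and norm at most 4. By Lemma 2.1(c) and (d), this has probability at most

$$4^n(Cn^2/\tau)^{3n^2/2}(4\mathrm e\tau^2/\sigma^2)^{n^2}\le\mathrm e^{-2n}.$$

Outside this event, Lemma 2.1(a) shows that the product in (10) has more than $(0.9+0.5+0.9-2.2)n>0$ singular values above $\tau^3$. ■

**Proof of Theorem 4.1:** Let $\xi_1,\xi_2,\dots$ be the real and imaginary parts of the entries of $A_e$. There are at most $3n^2$ of them. Write $\partial_l=\partial/\partial\xi_l$. Up to sign, the numbers $\langle V,(\partial_l\mathcal T)U\rangle$ are the real and imaginary parts of the entries of the product in (10). So, for $U,V$ as in Lemma 4.3,

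$$\sum_l|\langle V,(\partial_l\mathcal T)U\rangle|>\tau^3\quad\text{on }\mathcal E.\tag{11}$$

The coefficients for which $\mathcal T$ has its maximal rank form an open set of full measure, and this set meets $\mathcal E$. Suppose that $\mathcal T$ is not injective at a common point. By the size assumption there are unit tuples $U\in\ker\mathcal T$ and $V\in\ker\mathcal T^*$. The rank is locally constant, so $U$ extends smoothly to null vectors of the nearby operators. Differentiating $\mathcal TU=0$ and pairing with $V$ contradicts (11). Hence $\mathcal T$ is injective almost surely.

The function $s=s_{\min}(\mathcal T)$ of the coefficients is locally Lipschitz. Almost surely it is positive and differentiable. At such a point take a unit minimizer $U$ and put $V=\mathcal TU/s$, so that $\mathcal T^*V=sU$. With $U$ held fixed, the function $\|\mathcal TU\|$ dominates $s$ and agrees with it at this point. Therefore $\partial_ls=\langle V,(\partial_l\mathcal T)U\rangle$. For $y\le\tau$, (11) gives

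$$\mathbb P(\mathcal E\cap\{s\le y\})\le\tau^{-3}\sum_l\mathbb E\big[|\partial_ls|\,\mathbf 1_{s\le y}\big].\tag{12}$$

Fix all coordinates except $\xi_l$. If $s=z$, then $\xi_l$ is a root of $\det(\mathcal T^*\mathcal T-z^2I)$, the determinant being taken over $\mathbb R$. This polynomial in $\xi_l$ has degree at most $5qn^2$. It is nonzero unless $z$ is one of the finitely many singular values at $\xi_l=0$. The area formula gives

$$\int|\partial_ls|\,\mathbf 1_{s\le y}\,d\xi_l=\int_0^y\#\{\xi_l:s=z\}\,dz\le5qn^2y.$$

The density of $\xi_l$ is at most $\sqrt n/\sigma$. So the right side of (12) is at most $15qn^{9/2}y/(\sigma\tau^3)$. Taking $y=\varepsilon\sigma^{C\log n}$ with large $C$ proves (4). ■

**Corollary 4.1:** *With probability at least $1-2/n$, a $\sigma$-perturbation satisfies*

$$\operatorname{cond}(\mathcal T)\le n^{C\log(1/\sigma)},\qquad\operatorname{IT}(\mathcal T)\le n^{C\log(1/\sigma)}.$$

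*On the same event, for every consistent right-hand side and $0<\varepsilon\le1/2$, Algorithm 1 with $\omega_j=1/2$ and $\mu=1/(16k^2)$ reduces the error by the factor $\varepsilon$ in $n^{C\log(1/\sigma)}\log(1/\varepsilon)$ steps.*

**Proof:** Combine (3), (4) and Lemma 3.1(a), using $\sigma^{-\log n}=n^{\log(1/\sigma)}$. ■

Theorem 4.1 also has a deterministic consequence.

**Corollary 4.2:** *Suppose that every $\star_e$ is the identity or the transposition, that $\sum r_js_j=\sum m_in_i$, and that the coefficients of $\mathcal T_0$ have spectral norm at most 1. Let $0<\delta\le1/2$. If $\mathcal T_0$ stays invertible under all complex perturbations of its coefficients of spectral norm at most $\delta$, then*

$$\|\mathcal T_0^{-1}\|\le\delta^{-C\log n}.$$

**Proof:** The operators are complex-linear, of order $d=\sum r_js_j$. Take $\sigma=\delta/12$. Let $\mathcal T_\zeta$ be the $\sigma$-perturbation with all noise matrices multiplied by $\zeta\in\mathbb C$. Its distribution is the same for all $|\zeta|=1$.

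By (4), there is $b\in[\delta^{C\log n},1]$ with $\mathbb P(s_{\min}(\mathcal T_\zeta)\le b)\le1/(4d)$ for $|\zeta|=1$. By Fubini's theorem and Markov's inequality, some outcome in $\Omega$ has $s_{\min}(\mathcal T_\zeta)>b$ on all but a fraction $1/d$ of the unit circle. Fix this outcome.

The polynomial $\det\mathcal T_\zeta$ has degree at most $2d$ and no zero in $|\zeta|\le2$. Its modulus therefore varies by a factor of at most $3^{2d}$ on the unit circle, and so it is at least $(b/9)^d$ there. By (3), $\|\mathcal T_\zeta^{-1}\|\le(144k/b)^d$ on the whole circle. Since $\log\|\mathcal T_\zeta^{-1}\|$ is subharmonic, averaging over the circle gives

$$\log\|\mathcal T_0^{-1}\|\le\log(1/b)+\log(144k/b).\qquad■$$

## 5. Examples attaining the bounds

We construct operators whose kernel and cokernel have equal dimensions but different shapes. A perturbation needs about $\log n$ steps to connect them fully.

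**Definition 5.1:** The *length* $\operatorname{len}(\mathcal L)$ of an operator on tuples is the least number of terms $Y\mapsto AY_j^\star B$, each placed in one component, whose sum is $\mathcal L$.

Length is subadditive and submultiplicative.

**Lemma 5.1:** *Let $\mathcal T=\mathcal T_1+\Delta$. Let $\mathcal G$ be the Moore–Penrose inverse of $\mathcal T_1$, and put $\Pi=I-\mathcal T_1\mathcal G$. Suppose that $\dim_{\mathbb R}\ker\mathcal T_1\ge a^2$. Suppose also that one of $\ker\mathcal T_1$ and $\operatorname{range}\Pi$ is supported on an $a\times a$ block, and the other on an $a^2\times1$ block. If $\mathcal R-I$ takes values in $\operatorname{range}\mathcal G$ and $\operatorname{len}(\Pi\Delta\mathcal R)<a/2$, then some unit $U\in\ker\mathcal T_1$ satisfies*

$$s_{\min}(\mathcal T)\le\|\mathcal T_1\|\,\big\|(I+\mathcal G\Delta)\mathcal RU-U\big\|.$$

**Proof:** A single term acting between an $a\times a$ block and an $a^2\times1$ block, in either direction, factors through $\mathbb C^a$. Its real rank is at most $2a$. So $\Pi\Delta\mathcal R$ has real rank less than $a^2$ on $\ker\mathcal T_1$, and it annihilates some unit $U$ there. Then

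$$\mathcal T\mathcal RU=\mathcal T_1\mathcal RU+\mathcal T_1\mathcal G\Delta\mathcal RU=\mathcal T_1\big((I+\mathcal G\Delta)\mathcal RU-U\big).$$

Finally $\|\mathcal RU\|\ge1$, because $\operatorname{range}\mathcal G$ is orthogonal to $\ker\mathcal T_1$. ■

**Theorem 5.1:** *For Equation (1), and also for Equation (2), there are admissible sizes with $\sum r_js_j=\sum m_in_i$ and an operator $\mathcal T_0$, with coefficients of spectral norm at most 1, that has the following property. For $0<\delta\le c$, every perturbation of the coefficients by at most $\delta$ in spectral norm gives*

$$s_{\min}(\mathcal T)\le\delta^{c\log n}.$$

**Proof:** For (1), let $a=\lceil\sqrt n\rceil$. Write $Y_1=[X_1,X_2,x]\in\mathbb C^{a^2\times(a+1)^2}$, where the three blocks have $a^2+a$, $a$ and 1 columns. Define

$$(\mathcal T_0Y)_1=\begin{bmatrix}X_1\\ [\,X_2^T\ \ 0_{a\times a}\,]\end{bmatrix}\in\mathbb C^{(a^2+a)\times(a^2+a)},\qquad(\mathcal T_0Y)_j=Y_j\in\mathbb C^{n\times n}\quad(j\ge2).$$

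The first equation uses one term in $Y_1$ and one in $Y_1^T$. All unused coefficients are zero. The operator $\mathcal T_0$ is a partial isometry. Its kernel is the $a^2\times1$ block $x$, and its cokernel is the $a\times a$ corner.

Apply Lemma 5.1 with $\mathcal T_1=\mathcal T_0$, $\mathcal G=\mathcal T_0^*$ and $\mathcal R=\sum_{l=0}^{p-1}(-\mathcal G\Delta)^l$. The operators $\mathcal G,\Pi,\Delta$ have bounded length, so $\operatorname{len}(\Pi\Delta\mathcal R)\le C^p<a/2$ for $p=\lfloor c\log n\rfloor$. Since $\|\Delta\|\le3k\delta$,

$$s_{\min}(\mathcal T)\le\|(\mathcal G\Delta)^p\|\le(3k\delta)^p.$$

This gives the claim for small $\delta$.

For (2), let $Y=[X,x]\in\mathbb C^{n\times(n+1)}$, and let $\mathcal T_0Y$ be $X$ with a zero row appended. The kernel is a column and the cokernel is a row. A term without transposition has complex rank at most 1 between them. The same argument works as long as $C^p<n$. ■

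**Remark 5.1:** The exponent in Corollary 4.2 cannot be replaced by $o(\log n)$. In the example for (2), the determinant is a nonzero polynomial in the perturbation, by Theorem 4.1. Choose a direction on which its lowest homogeneous part does not vanish, and move a distance $t$ in that direction. As $t\to0$, the distance to singularity is at least a fixed multiple of $t$, whereas $s_{\min}\le t^{c\log n}$. Halving all coefficients restores the norm bound.

The next construction has square coefficients and uses all four kinds of term in (1).

**Theorem 5.2:** *Let $0<\sigma\le\sigma_0$. There is an operator $\mathcal T_0$ of the form (1), with all matrices $n\times n$, whose $\sigma$-perturbation satisfies*

$$s_{\min}(\mathcal T)\le\sigma^{c\log n}+(\sigma/n)^{c\log n/\log\log n}\tag{13}$$

*with probability at least $1-Cn^{-1/8}$.*

**Proof:** *Construction.* Put $L=\lfloor\frac1{16}\log_2n\rfloor$, $a=2^L$ and $g=2a^2\le2n^{1/8}$. Divide the rows of $X=Y_1$ into consecutive groups $0,\dots,L,\infty$, and do the same with the columns. Choose the group sizes so that, for $u\le L$, block $(u,u)$ is $2^{2L-u}\times2^u$ when $u$ is even and $2^u\times2^{2L-u}$ when $u$ is odd. Groups $0,\dots,L$ lie within the first $g$ indices.

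Let $\lambda_u=\frac12+\frac u{4L}$. Let the diagonal matrix $\Lambda$ equal $\lambda_u$ on row group $u\le L$ and 1 on row group $\infty$. Let $\Lambda'$ equal $\lambda_u$ on column group $u\le L$ and 0 on column group $\infty$. Define

$$\mathcal MX=\Lambda X-\overline X\Lambda'.$$

This map multiplies the real part of each entry by a difference of diagonal values, and the imaginary part by their sum. Its kernel consists of the real matrices supported on the blocks $(u,u)$, $u\le L$. Let $\mathcal P$ be the orthogonal projection onto this kernel. We have $\|\mathcal M^\dagger\|\le4L$.

For $u<L$, map the real matrices of block $(u,u)$ isometrically onto those of block $(u+1,u+1)$ as follows. First transpose. If $u$ is even, stack the left and right halves. If $u$ is odd, place the top and bottom halves side by side.

This map is a sum $E_uX_{uu}^TF_u+G_uX_{uu}^HH_u$ with zero-one coefficients of norm one. Assembling them into block shift matrices gives

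$$\mathcal SX=EX^TF+GX^HH,$$

again with real coefficients of norm one. The operator $\mathcal S$ maps block $(u,v)$ into block $(v+1,u+1)$ when $u,v<L$, and it annihilates the other blocks. It maps real matrices to real ones and imaginary matrices to imaginary ones. Hence it commutes with $\mathcal P$, and $\mathcal J=\mathcal S\mathcal P$ is a partial isometry.

On $Y_2,\dots,Y_q$, let $\mathcal M$ be the identity and let $\mathcal S$ and $\mathcal P$ vanish. Set

$$\mathcal T_0=\mathcal M+\beta\mathcal S,\qquad\beta=\sigma^{1/2}n^{-1/8}.$$

*Splitting.* Let $\mathcal N=\mathcal T-\mathcal T_0$. We apply Lemma 5.1 with

$$\mathcal T_1=\mathcal M+\beta\mathcal J,\qquad\Delta=\mathcal N+\beta\mathcal S(I-\mathcal P),\qquad\mathcal G=\mathcal M^\dagger+\beta^{-1}\mathcal J^*.$$

The kernel of $\mathcal T_1$ is the real $a\times a$ block $(L,L)$. The range of $\Pi$ is the real $a^2\times1$ block $(0,0)$. Also $\|\mathcal G\|\le\beta^{-1}$.

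Let $\mathcal C$ project onto the blocks $(u,v)$ of the first component with $u,v\le L$. Then $-\mathcal G\Delta=\mathcal W_1+\mathcal W_2$, where

$$\mathcal W_1=-\mathcal G(I-\mathcal C)\mathcal N,\qquad\mathcal W_2=-\mathcal G\mathcal C\mathcal N-\beta\mathcal M^\dagger\mathcal S(I-\mathcal P).$$

Both operators take values in $\operatorname{range}\mathcal G$.

On row group $\infty$, the multipliers of $\mathcal M$ depend only on the column. On column group $\infty$, they depend only on the row. In both cases they are at least $1/4$. So $\mathcal G(I-\mathcal C)$ has bounded length and norm. Treating one row group at a time shows that $\mathcal M^\dagger$ and $\mathcal P$ have length at most $CL$. On $\Omega$ we conclude that

$$\|\mathcal W_1\|\le C\sigma,\qquad\operatorname{len}\mathcal W_1\le C,\qquad\operatorname{len}\mathcal W_2\le CL^2,\qquad\operatorname{len}(\Pi\Delta)\le CL^2.$$

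Put $p_1=\lfloor c_1\log n\rfloor$ and $p_2=\lfloor c_1\log n/\log\log n\rfloor$, with $c_1$ small. Let $\mathcal R$ be the sum of all words in $\mathcal W_1,\mathcal W_2$, including the empty word, that have fewer than $p_1$ letters $\mathcal W_1$ and fewer than $p_2$ letters $\mathcal W_2$. Then

$$\operatorname{len}(\Pi\Delta\mathcal R)\le C^{p_1}L^{2p_2}<a/2.$$

After cancellation, $I-(I+\mathcal G\Delta)\mathcal R$ is a sum of at most $4^{p_1}$ words. Each has at most $2p_1$ letters, and it contains either $p_1$ letters $\mathcal W_1$ or $p_2$ letters $\mathcal W_2$. It remains to bound $\mathcal W_2$ on the tuples that these words reach from $\ker\mathcal T_1$.

*The reachable subspace.* Let $Z$ range over the real and imaginary parts of all $\Xi_e$ and $(\Xi_e')^T$. Define subspaces of $\mathbb R^n$ by

$$\mathcal V_0=\mathbb R^g\times\{0\},\qquad\mathcal V_{l+1}=\mathcal V_l+\sum_ZZ\mathcal V_l.$$

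For small $c_1$, we have $\dim\mathcal V_{2p_1}\le g(4kq+1)^{2p_1}\le n^{1/4}$.

Let $\mathcal H_l$ consist of the tuples all of whose rows and columns lie in $\mathcal V_l+\mathrm i\mathcal V_l$. This space is invariant under all four operations $\star$. Every deterministic coefficient used above has the form $\operatorname{diag}(*,zI_{n-g})$ with $z$ a scalar, and so preserves $\mathcal H_l$. Therefore $\ker\mathcal T_1\subset\mathcal H_0$, and both $\mathcal W_1$ and $\mathcal W_2$ map $\mathcal H_l$ into $\mathcal H_{l+1}$.

Since $\mathcal V_l\supset\mathcal V_0$, these subspaces depend only on the last $n-g$ rows of the matrices $Z$. They are thus independent of the first $g$ rows. Let $P$ and $Q$ be the orthogonal projections onto $\mathcal V_0$ and $\mathcal V_{2p_1}$. Independence gives

$$\mathbb E\|PZQ\|^2\le\frac{g\,n^{1/4}}{2n}\le n^{-5/8}.$$

So, with probability at least $1-Cn^{-1/8}$, the event $\Omega$ holds and $\|PZQ\|\le n^{-1/4}$ for every $Z$.

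Each term of $\mathcal NY$ has the form $\sigma\Xi_eY_j^\star B_e+\sigma A_e^0Y_j^\star\Xi_e'$. For $Y\in\mathcal H_{2p_1}$ we have $Y_j^\star=QY_j^\star Q$. After compression to the leading $g\times g$ block, each summand contains a factor $P\Xi_eQ$ or $Q\Xi_e'P$. Thus $\|\mathcal C\mathcal NY\|\le C\sigma n^{-1/4}\|Y\|=C\beta^2\|Y\|$, and

$$\|\mathcal W_2Y\|\le CL\beta\|Y\|\le\sigma^{1/2}n^{-1/10}\|Y\|.$$

For small $\sigma_0$, both letters are contractions on $\mathcal H_{2p_1}$. Lemma 5.1 now gives

$$s_{\min}(\mathcal T)\le C\,4^{p_1}\big[(C\sigma)^{p_1}+(\sigma^{1/2}n^{-1/10})^{p_2}\big],$$

which implies (13). ■

**Corollary 5.1:** *Let $0<\sigma\le\sigma_0$. In each case below there is an operator $\mathcal T_0$ whose $\sigma$-perturbation, with probability at least $1-Cn^{-1/8}$, has both $\operatorname{cond}(\mathcal T)$ and $\operatorname{IT}(\mathcal T)$ at least as large as the stated bound.*

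| Equations | Noise level | Lower bound |
|---|---|---|
| (1) or (2), suitable admissible sizes | all $\sigma\le\sigma_0$ | $n^{c\log(1/\sigma)}$ |
| (1), all matrices $n\times n$ | $n^{-1/\log\log n}\le\sigma\le\sigma_0$ | $n^{c\log(1/\sigma)}$ |
| (1), all matrices $n\times n$ | all $\sigma\le\sigma_0$ | $n^{c\log(1/\sigma)/\log\log n}$ |

**Proof:** In each construction, the restriction of $\mathcal T_0$ to every unknown has norm at least 1. On $\Omega$ we have $\|\mathcal T-\mathcal T_0\|\le C\sigma\le1/2$. Apply Lemma 3.1(b), together with Theorem 5.1 for $\delta=6\sigma$ or with Theorem 5.2. In the second case, note that $n^{-\log n/\log\log n}\le\sigma^{\log n}$. ■

Taking $\sigma=1/n$ shows that no bound polynomial in $n/\sigma$ holds, even for a single square equation of the form (1).

## 6. Concluding remarks

For nearly square systems (1) and (2) and small $\sigma$, the worst-case smoothed condition number and RGI iteration count are both $n^{\Theta(\log(1/\sigma))}$. They are polynomial in $n$ at each fixed noise level, and the degree necessarily grows as the noise decreases. The unrelaxed choice $\omega_j=1/2$ already has this order. Optimal relaxation factors and variable stable steps can improve at most the constant in the exponent, although they may help on individual problems.

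The results are asymptotic, and the constants have not been optimized. The lower bound on the iteration count does not cover unstable long steps, momentum or matrix preconditioners. The lower bound on the condition number does not depend on the algorithm. For square coefficients and $\sigma<n^{-1/\log\log n}$, a gap of at most $O(\log\log n)$ in the exponent remains. Irregular patterns, very unequal dimensions and real perturbations are not treated here.
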